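# A sampling theorem for the fully discretized model of planar tomography, and the convergence rate of component averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

The fully discretized model of planar tomography is a sparse linear system whose entries are the lengths of intersection of rays with the pixels of an $N\times N$ grid. We prove that $O(N^2)$ rays, in any sufficiently dense and evenly spread arrangement, make this system nearly optimally conditioned. Suppose that every line through the image is within $\delta$ pixel widths of a ray, that $\delta$ is below an absolute constant, and that the local density of rays is bounded. Then the matrix has full column rank and condition number $O(N^{(1+\epsilon)/2})$, where $\epsilon=O(\delta)$. No choice of rays gives less than order $N^{1/2}$. An explicit scan with $O(N^2)$ rays attains that order, but for every $\delta$ there are dense scans that do not.

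Under the same hypotheses, halving the worst-case error with unit relaxation takes between order $N$ and order $N^{1+\epsilon}$ iterations of component averaging (CAV), and at least order $N^2$ iterations of Cimmino's method. Randomized ART takes $O(N^\epsilon)$ sweeps on consistent data. A filtered simultaneous iteration has a contraction factor independent of $N$, for inconsistent data as well. For exact line integrals of a piecewise Lipschitz object supported inside the grid, the limit of CAV approaches the object at nearly the best rate that pixels allow.

*Keywords:* Component averaging; Condition number; Image reconstruction from projections; Irregular sampling; Sparse systems

## 1. Introduction and motivation

Since the introduction of the algebraic reconstruction technique (ART) [7], iterative image reconstruction has relied on a simple model. The image is taken to be constant on each of $n=N^2$ square pixels, and each of $m$ rays supplies one equation

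$$\sum_{j=1}^n a_j^i x_j=b_i,\qquad i=1,2,\ldots,m, \tag{1.1}$$

where $a_j^i$ is the length of the $i$th ray inside the $j$th pixel. We write $A=(a_j^i)$ and denote its rows by $a^i$.

Censor, Gordon and Gordon [4] used this system to test simultaneous algorithms of the form

$$x^{k+1}=x^k+\lambda A^{\mathrm T}D(b-Ax^k),\qquad D=\operatorname{diag}(d_1,\ldots,d_m). \tag{1.2}$$

Cimmino's method and their component averaging (CAV) method correspond, respectively, to

$$d_i=\frac1{m\|a^i\|^2}\qquad\text{and}\qquad d_i=\frac1{\sum_j s_j(a_j^i)^2}, \tag{1.3}$$

where $s_j$ counts the nonzero elements of column $j$. They proved that CAV with $\lambda=1$ converges to a weighted least-squares solution; see [3] for other relaxation parameters. In their experiments CAV was much faster than Cimmino's method and came close to ART, and its images kept improving.

The convergence theorem does not tell us whether (1.1) determines the image, whether the limit resembles the scanned object, or how the comparison with ART changes on finer grids. All three questions depend on the smallest singular value of $A$ when $m$ is proportional to $n$.

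We know of no earlier theorem that bounds this quantity for the usual scans. Sampling theory for the Radon transform treats essentially band-limited functions, or uses a priori smoothness bounds; see Natterer [13] and Stefanov [15]. Katz [12] studies uniqueness for pixel images with special rational directions. Alberti et al. [1] use wavelets, random directions and continuously sampled projections. Huber [10] proves strong convergence of discretized projection operators, which does not bound their inverses. Spectral sparsification [2] produces some good set of $O(n)$ weighted rays, but says nothing about the rays of a given scanner. For the matrix in (1.1), Jørgensen, Sidky and Pan [11] drew sampling rules from computed condition numbers. Rim [14] reports measurements of the smallest singular value for a related dyadic transform.

There is a specific obstacle. In general a pixel image belongs to the Sobolev space $H^\sigma$ only for $\sigma<1/2$, and its Radon transform only for $\sigma<1$. Sampling a function of two variables at points calls for $\sigma>1$. Thus the oscillation method of irregular sampling (see Gröchenig [8]) narrowly fails.

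Our observation is that the missing smoothness is concentrated on lines almost parallel to the grid. The harmonic of order $k$ created by the pixel edges is seen at an angle $O(1/k)$ from an axis. A weight that vanishes on the axes to a small order $\alpha$ therefore damps this harmonic by $k^{-\alpha}$. This is enough for the oscillation method to work, and removing the weight afterwards costs only $N^\alpha$.

The resulting sampling theorem needs no lattice structure in the rays. It covers sufficiently fine parallel-beam, fan-beam and irregular scans alike. Table 1 lists its consequences for the algorithms.

**Table 1.** Sweeps needed to halve the worst-case error, for a $\delta$-dense scan of bounded multiplicity (Definition 2.1) with $\delta\le\delta_0$. Here $\epsilon=O(\delta)$.

| Method | At least | At most |
|---|---|---|
| Cimmino, $\lambda=1$ | $cN^2$ | $CN^{2+\epsilon}$ |
| CAV, $\lambda=1$ | $cN$ | $CN^{1+\epsilon}$ |
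| (1.2), any fixed positive $D$ and $\lambda$ | $cN$ | |
| Randomized ART (consistent data, mean square) | | $CN^{\epsilon}$ |
| Algorithm 4.1 (in its energy norm) | | $1$ |

Section 2 describes the scans, and Section 3 proves the sampling theorem. Section 4 analyzes the algorithms and the limit of CAV. Section 5 shows that the factor $N^\epsilon$ can be avoided by a suitable scan, but cannot be replaced by a constant for all dense scans.

## 2. Dense scans and the weighted energy

Let $N\ge8$, and divide $\Omega=[-N/2,N/2]^2$ into half-open unit pixels with centers $y^1,\ldots,y^n$. A vector $x\in\mathbb R^n$ defines a step function $f_x$, equal to zero outside $\Omega$, with $\|f_x\|_{L^2}=\|x\|$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants, which may change from line to line.

Put $e_\theta=(\cos\theta,\sin\theta)$ and describe lines by

$$\ell(u,v)=\{y\in\mathbb R^2\mid\langle y,e_\theta\rangle=v\},\qquad \theta=u/N.$$

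A unit change in either coordinate moves a line by at most one pixel width inside $\Omega$. Each line occurs once in the strip $Z=[0,\pi N)\times\mathbb R$. We write $Rf(u,v)$ for the integral of $f$ along $\ell(u,v)$.

**Definition 2.1.** A *scan* is a finite set of lines. It is *$\delta$-dense* if, whenever $\ell(u,v)$ meets the interior of $\Omega$, the scan contains a line $\ell(u',v')$ with $|u-u'|\le\delta$ and $|v-v'|\le\delta$. It has *multiplicity $B$* if no unit square of the $(u,v)$-plane contains coordinates of more than $B$ of its lines.

The *rays*, which index the rows of $A$, are the lines of the scan that meet the interior of $\Omega$. All squares in the $(u,v)$-plane have sides parallel to the axes.

A parallel-beam scan with $\lceil\pi N/\delta\rceil$ equally spaced views and ray spacing $\delta$, covering $|v|\le N$, is $\delta$-dense with $B=O(\delta^{-2})$. The same holds for a full fan-beam scan with sources on the circle of radius $2N$ and both angular steps a small multiple of $\delta/N$.

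We denote the extreme singular values of $A$ by $\sigma_{\min}$ and $\sigma_{\max}$, and put $\kappa(A)=\sigma_{\max}/\sigma_{\min}$. The entries of $A$ are at most $\sqrt2$ and its row sums are at most $\sqrt2N$. Hence, for every scan,

$$\|a^i\|^2\le2N,\qquad \sigma_{\max}^2\le2N\max_js_j. \tag{2.1}$$

**Lemma 2.1.** *If the scan has multiplicity $B$, then*

$$m\le CBn,\qquad s_j\le CBN,\qquad (A^{\mathrm T}A)_{jl}\le\frac{CBN}{1+\|y^j-y^l\|}.$$

*If it is $\delta$-dense with $\delta\le1/8$, then $s_j\ge N$ and $\sigma_{\max}\ge cN$.*

**Proof.** Every ray has $|v|\le N$, which bounds $m$. A ray meeting pixel $j$ satisfies $|v-\langle y^j,e_{u/N}\rangle|\le1$, and this inner product is 1-Lipschitz in $u$. If the ray also meets pixel $l$, then $|\langle y^j-y^l,e_\theta\rangle|\le2$. This confines $\theta$ to at most two intervals, of total length at most $C/(1+\|y^j-y^l\|)$. These rays therefore lie in $CN/(1+\|y^j-y^l\|)$ unit squares, which gives the other two upper bounds.

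Next, consider the lines through $y^j$ with $u=1,\ldots,N$. The rays that approximate them are distinct and pass within $2\delta$ of $y^j$, so $s_j\ge N$. The rays that approximate $\ell(u,v)$, for integers $1\le u\le N$ and $1\le v\le N/4$, are also distinct, and each has length at least $N/2$ in $\Omega$. Thus $\|A\mathbf 1\|^2\ge cN^4$, where $\mathbf 1=(1,\ldots,1)$. □

**Lemma 2.2.** *For every scan and every nonnegative diagonal $D$, the matrix $W=A^{\mathrm T}DA$ satisfies $\lambda_{\max}(W)\ge(N/23)\lambda_{\min}(W)$.*

**Proof.** Let $J$ be the set of pixels at distance at least $N/8$ from the boundary of $\Omega$. Then $|J|\ge n/4$, and a ray that meets one of them has length at least $N/4$ in $\Omega$. Therefore

$$n\lambda_{\max}(W)\ge\sum_id_i\Big(\sum_ja_j^i\Big)^2\ge\frac N4\sum_{j\in J}\sum_id_ia_j^i\ge\frac N{4\sqrt2}\sum_{j\in J}W_{jj}\ge\frac{Nn}{16\sqrt2}\lambda_{\min}(W).\qquad\square$$

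**Definition 2.2.** For $0\le\alpha\le1/2$, let $w=|\sin\theta\cos\theta|^\alpha$. The *weighted energy* of $x$ is

$$\mathcal E_\alpha(x)=\int_Zw\,|Rf_x|^2\,du\,dv.$$

We use the Fourier transform $\hat f(\xi)=\int f(y)e^{-2\pi\mathrm i\langle y,\xi\rangle}dy$. The transform of $Rf(u,\cdot)$ is $r\mapsto\hat f(re_\theta)$. Plancherel's theorem and polar coordinates give

$$\mathcal E_\alpha(x)=N\int_{\mathbb R^2}|\hat f_x(\xi)|^2\,\frac{w(\xi)}{|\xi|}\,d\xi,\qquad w(\xi)=\frac{|\xi_1\xi_2|^\alpha}{|\xi|^{2\alpha}}. \tag{2.2}$$

Moreover,

$$\hat f_x(\xi)=P(\xi)\,\frac{\sin\pi\xi_1}{\pi\xi_1}\,\frac{\sin\pi\xi_2}{\pi\xi_2},\qquad P(\xi)=\sum_jx_je^{-2\pi\mathrm i\langle y^j,\xi\rangle}. \tag{2.3}$$

The exponentials in $P$ are orthonormal on $Q=[-1/2,1/2]^2$.

**Lemma 2.3.** *For $0\le\alpha\le1/2$ we have $\mathcal E_\alpha(x)\ge cN^{1-\alpha}\|x\|^2$, and $\mathcal E_\alpha(x)\ge cNx_j^2$ for every $j$.*

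**Proof.** Put $\omega(\xi)=\min(|\xi_1|,|\xi_2|)$. On $Q$ we have $w(\xi)/|\xi|\ge c\,\omega^\alpha$ and $|\hat f_x|\ge c|P|$. Hence

$$\mathcal E_\alpha(x)\ge cN\int_Q|P|^2\omega^\alpha.$$

In each variable separately, $P$ is a sum of $N$ orthonormal exponentials, so $|P|^2$ is at most $N$ times its mean in that variable. Each of the two strips $|\xi_l|\le1/(8N)$ thus carries at most a quarter of $\int_Q|P|^2=\|x\|^2$. This proves the first bound. The second follows from

$$x_j^2\le\Big(\int_Q|P|\Big)^2\le\int_Q|P|^2\omega^\alpha\int_Q\omega^{-1/2},$$

because the last integral is finite. □

## 3. The sampling theorem

Three lemmas precede the theorem. The first is an inverse inequality in one variable.

**Lemma 3.1.** *Let $h$ be a complex-valued function that is constant on each of the $N$ unit intervals of $[-N/2,N/2]$ and zero elsewhere. For $0\le\gamma<1$,*

$$\int_{\mathbb R}\big(|\hat h|^2+N^{-2}|\hat h'|^2\big)|t|^\gamma dt\le\frac C{1-\gamma}\int_{-1/2}^{1/2}|\hat h|^2|t|^\gamma dt.$$

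**Proof.** Denote the integral on the right by $I$. For $|t|\le1/2$ and integers $k\ne0$, we have $|\hat h(t+k)|=|\hat h(t)|\,|t|/|t+k|$. Since $t^2\le|t|^\gamma$ and $\sum_{k\ne0}|t+k|^{\gamma-2}\le C/(1-\gamma)$, the term containing $|\hat h|^2$ is bounded as claimed.

As in Lemma 2.3, the interval $|t|\le1/(4N)$ carries at most half of the squared norm of the exponential sum associated with $h$. Therefore $N^{-\gamma}\|h\|_{L^2}^2\le CI$.

Fix $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta(y)=-2\pi\mathrm iy$ for $|y|\le1/2$. Then $N^{-1}\hat h'=\hat h*K$, where $K(t)=N\hat\zeta(Nt)$. By the Cauchy–Schwarz inequality, $N^{-2}|\hat h'|^2\le C|\hat h|^2*|K|$. Using $|t|^\gamma\le|t-t'|^\gamma+|t'|^\gamma$, we obtain

$$\int N^{-2}|\hat h'|^2|t|^\gamma dt\le C\int|\hat h|^2|t|^\gamma dt+CN^{-\gamma}\|h\|_{L^2}^2.$$

Both terms have already been bounded. □

The next lemma says that, in the presence of the weight, the Radon transform of a pixel image has slightly more than one derivative.

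**Lemma 3.2.** *Let $0<\alpha\le1/2$, $f=f_x$ and $\Theta=|\hat f|^2+N^{-2}|\nabla\hat f|^2$. For $\tau=0$ and for $\tau=\alpha/2$,*

$$N\int_{\mathbb R^2}\Theta(\xi)\,|\xi|^{1+\tau}w(\xi)\,d\xi\le\frac C\alpha\,\mathcal E_\alpha(x).$$

**Proof.** Put $\beta=1+\tau-2\alpha\in[0,1]$. Then

$$|\xi|^{1+\tau}w(\xi)=|\xi|^\beta|\xi_1\xi_2|^\alpha\le|\xi_1|^{\alpha+\beta}|\xi_2|^\alpha+|\xi_1|^\alpha|\xi_2|^{\alpha+\beta}.$$

By symmetry it suffices to treat the first summand, which we call $V$. Its exponents satisfy $\alpha+\beta\le1-\alpha/2$ and $\alpha\le1/2$.

For fixed $\xi_2$, both $\hat f(\cdot,\xi_2)$ and $\partial_2\hat f(\cdot,\xi_2)$ are transforms of step functions of the kind in Lemma 3.1. The same is true of $\hat f(\xi_1,\cdot)$ for fixed $\xi_1$. Applying that lemma in $\xi_1$ and then in $\xi_2$ gives

$$\int_{\mathbb R^2}\Theta V\le\frac C\alpha\int_{|\xi_1|\le1/2}\big(|\hat f|^2+N^{-2}|\partial_2\hat f|^2\big)V\le\frac C\alpha\int_Q|\hat f|^2V.$$

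On $Q$ we have $V\le|\xi|^{1+\tau}w\le w/|\xi|$, so (2.2) completes the proof. □

A *cell* is an open square $q\subset Z$, of side $h_q\le1$, that does not meet the line $u=\pi N/2$. We write $w_q=\sup_qw$, and $\operatorname{av}_q$ for the average over $q$.

The function $|\sin\theta\cos\theta|$ is concave on the angular range of a cell. If $d$ is the distance from $u$ to the nearer end of the $u$-range of $q$, it follows that

$$w\ge(d/h_q)^{1/2}w_q\quad\text{on }q,\qquad\text{and hence}\qquad\operatorname{av}_q(w^{-1})\le3/w_q. \tag{3.1}$$

**Lemma 3.3.** *Let $0<\alpha\le1/2$ and $g=Rf_x$. For every family of disjoint cells there are numbers $E_q$ such that $\sum_qE_q^2\le C\alpha^{-2}\mathcal E_\alpha(x)$ and*

$$\min\{w(z),w(z')\}^{1/2}\,|g(z)-g(z')|\le E_q\qquad\text{for all }z,z'\in q. \tag{3.2}$$

**Proof.** Let $H$ run through $1,2,4,\ldots$. Put $I_1=[0,1]$ and $I_H=(H/2,H]$ for $H\ge2$, and define the smooth functions

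$$g_H(u,v)=\int_{|r|\in I_H}\hat f_x(re_{u/N})\,e^{2\pi\mathrm irv}\,dr.$$

For a direction not parallel to an axis, $g(u,\cdot)$ is continuous, and its transform is integrable by (2.3). Thus $g=\sum_Hg_H$ at every point of every cell.

For $a,b\in\{0,1\}$, Plancherel's theorem gives

$$\int_Zw\,|\partial_u^a\partial_v^bg_H|^2\le CN\int_{|\xi|\in I_H}\Theta\,|\xi|^{2a+2b-1}w\,d\xi. \tag{3.3}$$

Define

$$e_{H,q}^2=\sum_{a,b\in\{0,1\}}H^{2-2a-2b}\int_qw\,|\partial_u^a\partial_v^bg_H|^2,$$

where the term $a=b=0$ is omitted when $H=1$. By (3.3), the sum $\sum_qe_{H,q}^2$ is at most $CN\int_{|\xi|\in I_H}\Theta|\xi|w$. Apply Lemma 3.2, with $\tau=0$ for $H=1$ and with $\tau=\alpha/2$ for the remaining terms. This yields

$$\sum_HH^{\alpha/2}\sum_qe_{H,q}^2\le\frac C\alpha\mathcal E_\alpha(x). \tag{3.4}$$

We turn to pointwise estimates. On an interval, a smooth function differs from its mean by the integral of its derivative against a kernel bounded by 1. Using this in both variables on a cell $q'$ of side $h$, we find, for smooth $G$ and $z\in q'$,

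$$|G(z)-\operatorname{av}_{q'}G|\le\operatorname{av}_{q'}\big(h|\partial_uG|+h|\partial_vG|+h^2|\partial_u\partial_vG|\big). \tag{3.5}$$

By (3.1) and the Cauchy–Schwarz inequality, every $G$ also satisfies

$$w_{q'}^{1/2}\operatorname{av}_{q'}|G|\le\frac{\sqrt3}h\Big(\int_{q'}w|G|^2\Big)^{1/2}. \tag{3.6}$$

If $Hh_q\le1$, which includes the case $H=1$, take $q'=q$. Then (3.5) and (3.6) give

$$w_q^{1/2}|g_H(z)-g_H(z')|\le Ce_{H,q}.$$

If $Hh_q>1$, take a cell $q'\subset q$ of side $1/H$ that contains $z$, and estimate $\operatorname{av}_{q'}g_H$ by (3.6) as well. We obtain $w(z)^{1/2}|g_H(z)|\le Ce_{H,q}$, and likewise at $z'$.

Consequently (3.2) holds with $E_q=C\sum_He_{H,q}$. Since $\sum_HH^{-\alpha/2}\le C/\alpha$, the Cauchy–Schwarz inequality and (3.4) give the bound on $\sum_qE_q^2$. □

**Theorem 3.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $0<\alpha\le1/2$, and let the scan be $\delta$-dense with $\delta\le1/8$. Then there are weights $0\le\mu_i\le64\delta^2$ such that, for all $x\in\mathbb R^n$,*

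$$\bigg|\Big(\sum_{i=1}^m\mu_i\langle a^i,x\rangle^2\Big)^{1/2}-\mathcal E_\alpha(x)^{1/2}\bigg|\le\frac{C_0\delta}\alpha\,\mathcal E_\alpha(x)^{1/2}. \tag{3.7}$$

**Proof.** Choose $h\in[4\delta,8\delta]$ so that $\pi N/(2h)$ is an integer. Tile $Z$, up to a null set, by cells of side $h$.

If the line at the center of a cell $q$ meets the interior of $\Omega$, let $z_q$ be a line of the scan within $\delta$ of that center. Otherwise let $z_q$ be the center itself. Put $\mu_i=\int_qw$ if ray $i$ is the line $z_q$, and $\mu_i=0$ if ray $i$ is not selected. These weights do not depend on $x$, and they are at most $h^2$.

Let $g=Rf_x$, and let $\tilde g$ equal $g(z_q)$ on each cell $q$. When $z_q$ is not a ray, $g(z_q)=0$. Therefore

$$\int_Zw\tilde g^2=\sum_i\mu_i\langle a^i,x\rangle^2.$$

The point $z_q$ is at distance at least $h/4$ from the boundary of $q$, so $w(z_q)\ge w_q/2$ by (3.1). Now (3.2) gives

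$$w(z)\,|g(z)-g(z_q)|^2\le2E_q^2\qquad\text{for }z\in q. \tag{3.8}$$

Integrating and summing over the cells,

$$\int_Zw|g-\tilde g|^2\le2h^2\sum_qE_q^2\le C\delta^2\alpha^{-2}\mathcal E_\alpha(x).$$

The triangle inequality in $L^2(w\,du\,dv)$ yields (3.7). □

From now on we put

$$\delta_0=\frac1{10C_0},\qquad\epsilon=2C_0\delta.$$

**Theorem 3.2.** *If the scan is $\delta$-dense with $\delta\le\delta_0$, then $A$ has full column rank, and*

$$\sigma_{\min}^2\ge c\,\delta^{-2}N^{1-\epsilon},\qquad\big((A^{\mathrm T}A)^{-1}\big)_{jj}\le\frac{C\delta^2}N\quad\text{for all }j. \tag{3.9}$$

*If it also has multiplicity $B$, then*

$$N/23\le\kappa(A)^2\le CB\delta^2N^{1+\epsilon}. \tag{3.10}$$

**Proof.** Theorem 3.1 with $\alpha=\epsilon$ gives $64\delta^2\|Ax\|^2\ge\mathcal E_\epsilon(x)/4$. Since $((A^{\mathrm T}A)^{-1})_{jj}=\max_{x\ne0}x_j^2/\|Ax\|^2$, both parts of (3.9) follow from Lemma 2.3. Then (2.1) and Lemmas 2.1 and 2.2 give (3.10). □

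The second bound in (3.9) contains no factor $N^\epsilon$. For uncorrelated noise of unit variance, it bounds the variance of pixel $j$ in the least-squares solution. If all the other pixels were known, that variance would still be $1/(A^{\mathrm T}A)_{jj}\ge c/(BN)$. Thus, when $B=O(\delta^{-2})$, not knowing the other $n-1$ pixels costs only a constant factor.

## 4. Convergence analysis of the algorithms

Throughout this section the scan is $\delta$-dense with $\delta\le\delta_0$ and has multiplicity $B$. Constants may depend on $\delta$ and $B$.

### 4.1. Cimmino, CAV and ART

For positive $D$, let $x^*$ be the unique minimizer of $\|b-Ax\|_D^2=\sum_id_i(b_i-\langle a^i,x\rangle)^2$. Iteration (1.2) multiplies $x^k-x^*$ by the symmetric matrix $I-\lambda A^{\mathrm T}DA$. If $\rho$ is the norm of this matrix, then the worst-case reduction of the error in $k$ steps is exactly $\rho^k$. This holds whether or not the system is consistent.

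For ART we use the theorem of Strohmer and Vershynin [16]. Let $Ax^*=b$, where $A$ has full column rank. Suppose that each step projects onto the hyperplane of an independently chosen row, with probabilities proportional to $\|a^i\|^2$. Then after $k$ projections the expected squared error is at most $(1-\sigma_{\min}^2/\|A\|_F^2)^k$ times its initial value.

**Theorem 4.1.** *Under the hypotheses of this section:*

(a) *Cimmino's method with $\lambda=1$ has $1-N^{-2}\le\rho\le1-cN^{-2-\epsilon}$.*

(b) *CAV with $\lambda=1$ has $\rho\le1-cN^{-1-\epsilon}$.*

(c) *Every iteration (1.2) with fixed positive $D$ and $\lambda$ has $\rho\ge1-46/N$.*

(d) *For consistent data, $m$ steps of randomized ART multiply the expected squared error by at most $\exp(-cN^{-\epsilon})$.*

**Proof.** Put $W=A^{\mathrm T}DA$. For Cimmino's method, $W$ has trace 1, so $\lambda_{\max}(W)\le1$ and $\lambda_{\min}(W)\le1/n$. Also $d_i\ge cN^{-3}$, by (2.1) and Lemma 2.1. Together with (3.9), this proves (a).

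For CAV, the Cauchy–Schwarz inequality gives

$$d_i\langle a^i,x\rangle^2\le\sum_{j:\,a_j^i\ne0}x_j^2/s_j.$$

Summing over $i$ gives the known bound $\lambda_{\max}(W)\le1$. Here $d_i\ge cN^{-2}$, so that

$$\lambda_{\min}(W)\ge cN^{-1-\epsilon}, \tag{4.1}$$

and (b) follows.

In (c) we may assume that $\rho<1$. Then $\lambda\,\lambda_{\max}(W)<2$, and Lemma 2.2 gives $\lambda\,\lambda_{\min}(W)\le46/N$. Finally, (d) follows from (3.9) and $\|A\|_F^2\le2Nm$. □

Every choice of the sparsity pattern oriented matrices in [4, Algorithm 3.1] leads to an iteration of the form (1.2). Among these, for fixed relaxation, CAV is therefore optimal up to a factor $O(N^\epsilon)$. Its closeness to ART does not persist on fine grids: in the worst case it needs at least $cN^{1-\epsilon}$ times as many sweeps as randomized ART.

### 4.2. A simultaneous algorithm with a rate independent of $N$

Fourier preconditioning is an established device in tomography; see Clinthorne et al. [5]. Theorem 3.1 supplies a filter and row weights for which it provably works on the exact matrix $A$.

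Define $T$ by $\langle x,Tx\rangle=\mathcal E_{1/2}(x)$. This symmetric matrix depends only on $N$, and we regard it as precomputed. By (2.2) it is block Toeplitz with Toeplitz blocks, so it can be applied in $O(N^2\log N)$ operations.

The spectrum of $T$ lies in $[cN^{1/2},CN^2]$. The lower bound is Lemma 2.3, and the upper bound is the Cauchy–Schwarz inequality along each line. Chebyshev approximation therefore gives a polynomial $\Pi$ in $T$, of degree $O(N^{3/4})$, such that the spectrum of $\Pi T$ lies in $[0.98,1.02]$. Let $D_\mu=\operatorname{diag}(\mu_i)$ contain the weights of Theorem 3.1 for $\alpha=1/2$.

**Algorithm 4.1** (*Filtered simultaneous iteration*).

*Initialization:* Choose any $x^0\in\mathbb R^n$.

*Iterative step:* Set

$$x^{k+1}=x^k+\Pi A^{\mathrm T}D_\mu(b-Ax^k).$$

**Theorem 4.2.** *Under the hypotheses of this section, and for every $b$, Algorithm 4.1 converges to the unique minimizer $x^*$ of $\|b-Ax\|_{D_\mu}$. Each step at least halves the error in the norm $\langle x,\Pi^{-1}x\rangle^{1/2}$, and*

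$$\|x^k-x^*\|\le CN^{3/4}2^{-k}\|x^0-x^*\|.$$

**Proof.** Since $2C_0\delta\le1/5$, Theorem 3.1 gives $0.64\,T\preceq A^{\mathrm T}D_\mu A\preceq1.44\,T$. The matrix $\Pi A^{\mathrm T}D_\mu A$ is self-adjoint for the stated norm, and its spectrum lies in $[0.62,1.47]$. This proves the contraction. The Euclidean bound follows because $\Pi$ has condition number $O(N^{3/2})$. □

Applying $\Pi$ takes $O(N^{11/4}\log N)$ operations, while $A$ has at least $N^3$ nonzero elements by Lemma 2.1. A step of Algorithm 4.1 thus costs asymptotically no more arithmetic than a step of CAV.

### 4.3. Accuracy of the limit of CAV

The data in [4] are exact line integrals of a phantom made of ellipses, so the system is inconsistent. We consider a wider class of objects.

Let $\varphi$ be a bounded Borel function with compact support in $(-1/2,1/2)^2$. Assume that, outside finitely many compact regular $C^1$ arcs, $\varphi$ is locally Lipschitz with a uniform constant. Put $f(y)=\varphi(y/N)$, and let $b_i$ be the integral of $f$ along ray $i$.

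**Theorem 4.3.** *Under the hypotheses of this section, the limit $x^*$ of CAV for these data satisfies*

$$\frac1{N^2}\int_\Omega|f_{x^*}-f|^2\le CN^{-1+\epsilon}\log N$$

*for all large $N$. Here $C$ may also depend on $\varphi$.*

**Proof.** Put $\bar x_j=f(y^j)$, and let $o_j$ be the oscillation of $f$ on pixel $j$. Let $J$ be the set of pixels whose closures meet the dilated arcs. Then $o_j\le C$ for $j\in J$, and $o_j\le C/N$ otherwise.

The arcs are finite unions of Lipschitz graphs, so a disc of radius $r\ge1$ contains at most $Cr$ centers of pixels in $J$. In particular $\|f-f_{\bar x}\|_{L^2}^2\le\|o\|^2\le CN$. We also have $|b_i-\langle a^i,\bar x\rangle|\le\langle a^i,o\rangle$. Lemma 2.1 now gives

$$\|b-A\bar x\|^2\le CN^{-2}\|A\mathbf 1\|^2+C\sum_{j,l\in J}\frac N{1+\|y^j-y^l\|}\le CN^2\log N.$$

A ray with nonzero residual passes within $\sqrt2$ of the support of $f$, so for large $N$ its length in $\Omega$ is at least $cN$. It crosses at most $2N$ pixels, whence $\|a^i\|^2\ge cN$. Since $s_j\ge N$, its CAV weight satisfies $d_i\le CN^{-2}$.

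The vector $A(x^*-\bar x)$ is the $D$-orthogonal projection of $b-A\bar x$ onto the range of $A$. By (4.1),

$$cN^{-1-\epsilon}\|x^*-\bar x\|^2\le\|A(x^*-\bar x)\|_D^2\le\|b-A\bar x\|_D^2\le C\log N.$$

Combining this with the bound on $f-f_{\bar x}$ proves the theorem. □

Even the best pixel approximation of an ellipse has mean square error of order $1/N$. For exact data, therefore, CAV reaches nearly the best possible order without early stopping or any other regularization.

## 5. The factor $N^\epsilon$

### 5.1. A scan that avoids it

The loss disappears if the sampling is refined near the axes. Let $K=LN$, where $L\ge2$ is an integer, and put

$$\theta_k=\frac\pi4\Big(\frac kK\Big)^{4/3},\qquad h_k=N(\theta_k-\theta_{k-1}).$$

For $k=1,\ldots,K$, tile the strip $N\theta_{k-1}<u<N\theta_k$ by cells of side $h_k$. Extend the tiling to $Z$ by reflecting in $\theta=\pi/4$ and then in $\theta=\pi/2$. The *graded scan* consists of the cell centers with $|v|\le N$. It is a parallel-beam scan whose ray spacing depends on the view.

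**Theorem 5.1.** *If $L$ is a sufficiently large absolute constant, then the graded scan has $m=O(n)$ and $\kappa(A)=O(N^{1/2})$.*

**Proof.** Take $\alpha=1/2$ and $g=Rf_x$. Up to absolute factors, $h_k$ equals $L^{-1}(k/K)^{1/3}$, and $w_q$ equals $(k/K)^{2/3}$ on the corresponding cells. Inequality (3.8) holds at the centers $z_q$. With (3.1), it gives

$$\sum_q\int_q|g-g(z_q)|^2\le6\sum_q\frac{h_q^2}{w_q}E_q^2\le CL^{-2}\mathcal E_{1/2}(x)\le CL^{-2}\mathcal E_0(x).$$

For large $L$, the triangle inequality and Lemma 2.3 imply

$$\|Ax\|^2\ge\sum_qh_q^2g(z_q)^2\ge\mathcal E_0(x)/4\ge cN\|x\|^2.$$

Since $\sum_k1/h_k=O(N)$, we have $m=O(N^2)$ and $s_j=O(N)$. By (2.1), $\sigma_{\max}=O(N)$. □

### 5.2. Dense scans that lose an unbounded factor

We now construct a striped image whose Radon transform is small on a $\delta$-dense set of lines. The mechanism is that many dilates of a square wave can reinforce one another when their ratios are multiplicatively related. This phenomenon is known from Gál's work on sums of greatest common divisors [6]; see also [9].

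Let $\phi(v)=\operatorname{sign}(\sin\pi v)$. For a real even $p\in C_c^\infty(-1/2,1/2)$, put $\check p(u)=\int p(t)\cos(\pi ut)\,dt$, so that $\|\check p\|_{L^2}^2=2\|p\|_{L^2}^2$. For $u\ne0$ define

$$\Phi p(u,v)=\int p(t)\,\phi(v-ut)\,dt=\frac4\pi\sum_{k\text{ odd}}\frac{\check p(ku)}k\sin\pi kv, \tag{5.1}$$

where the sum is over positive $k$. The function $\Phi p$ is even in $u$, its absolute value has period 1 in $v$, and

$$\int_0^1|\Phi p(u,v)|^2dv=\frac8{\pi^2}\sum_{k\text{ odd}}\frac{\check p(ku)^2}{k^2}. \tag{5.2}$$

By a *grid interval* we mean an interval $[i\delta,(i+1)\delta]$ with $i\in\mathbb Z$. A *grid square* is a product of two grid intervals.

**Lemma 5.1.** *Let $0<\delta\le1/8$ and $\eta>0$. There are a nonzero $p$ as above and a finite union $U$ of grid intervals, with $0\notin U$, such that:*

(a) *in the interior of each grid square in $U\times\mathbb R$, the function $\Phi p$ takes a value $\ge1$ and a value $\le-1$;*

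(b) $\int_{\mathbb R\setminus U}\int_0^1|\Phi p|^2\,dv\,du\le\eta\|p\|_{L^2}^2$.

**Proof.** We use three large integers $L$, $Y$ and $X$, chosen in that order. Fix an odd integer $r>3/\delta$, and put

$$M=4r\,L!,\qquad\mathcal K=\{k\mid1\le k\le Y,\ k\equiv1\ (\mathrm{mod}\ M)\},\qquad S=\sum_{k\in\mathcal K}\frac1k\ge\frac{\log Y}M.$$

Let $\Gamma$ be the multiplicative group generated by $\mathcal K$. Each element of $\Gamma$ is a quotient of two integers congruent to 1 modulo $M$. Hence, for $\gamma\in\Gamma$ and integers $1\le l\le L$,

$$lr\gamma\in\mathbb Z\quad\Longrightarrow\quad\gamma\in\mathbb Z\ \text{ and }\ \gamma\equiv1\ (\mathrm{mod}\ 4). \tag{5.3}$$

*The frequencies.* The group $\Gamma$ is free abelian of finite rank, so a large box $G\subset\Gamma$ satisfies $|\mathcal KG|\le2|G|$. Split $G$ into the sets $G_\nu=G\cap[2^\nu,2^{\nu+1})$. An element of $\mathcal KG$ belongs to at most $\log_2Y+2$ of the sets $\mathcal KG_\nu$. Thus some nonempty $G_\nu$ has $|\mathcal KG_\nu|\le C|G_\nu|\log Y$.

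Put $F=2^{-\nu}G_\nu$ and $F'=\mathcal KF$. Then

$$F\subset[1,2),\qquad F\subset F',\qquad|F'|\le C|F|\log Y,$$

and all ratios of elements of $F'$ lie in $\Gamma$.

*The function.* Fix an even $p_0\ge0$ in $C_c^\infty(-1/2,1/2)$ such that $\psi=\check p_0$ satisfies $0\le\psi\le\psi(0)=1$. A normalized convolution square will do. The transform of $2p_0(t)\cos\pi at$ is $\psi_a(u)=\psi(u-a)+\psi(u+a)$.

Let $\mathcal T=(\delta/4)\mathbb Z\cap[-3L,3L]$, and define $p=p_1+p_2$ by

$$\check p_1=\sum_{\gamma\in F}\psi_{\gamma X},\qquad\check p_2=\frac{3Lr}S\sum_{\gamma\in F'}\sum_{t\in\mathcal T}\psi_{r\gamma(X+t)}.$$

Let $U$ be the union of the grid intervals that meet one of the sets $\pm l^{-1}[\gamma X-L,\gamma X+L]$, where $\gamma\in F$ and $l\le L$ is odd. For large $X$ we have $0\notin U$.

*Proof of* (a). Each of these grid intervals has an interior point $\pm\gamma(X+t)/l$ with $t\in\mathcal T$. By evenness we may take $u=\gamma(X+t)/l$.

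Expand (5.1) at this $u$ into values of $\psi$. Every argument is an affine function of $X$. When its slope is nonzero, the absolute value of the slope is at least $k$ times a positive number independent of $X$ and $k$. Since $\psi$ decays rapidly, all such terms together tend to zero as $X\to\infty$, uniformly in $v$.

In $\check p_1$, a zero slope means $k=l\gamma'/\gamma$ with $\gamma'\in F$. By (5.3) the ratio $\gamma'/\gamma$ is an integer, and it is less than 2. So there is only one such term, and its absolute value is at most $4/\pi$.

In $\check p_2$, a zero slope means $k=lrk'$, where $k'\gamma\in F'$. By (5.3), $k'$ is an integer congruent to 1 modulo 4. At the points $v_i=(2i+1)/(2lr)$, all these terms have $\sin\pi kv_i=(-1)^i$. They therefore have a common sign, and each $k'\in\mathcal K$ supplies a term with argument zero. It follows that

$$(-1)^i\,\Phi p(u,v_i)\ge\frac4\pi\Big(\frac{3Lr}S\sum_{k'\in\mathcal K}\frac1{lrk'}-1\Big)-o(1)\ge\frac8\pi-o(1).$$

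The interior of every grid interval contains two consecutive points $v_i$. This proves (a) for large $X$.

*Proof of* (b). As $X\to\infty$, translates of $\psi$ that belong to different $\gamma$ become orthogonal. Hence, for large $X$,

$$\|\check p_2\|_{L^2}^2\le C(Lr/S)^2|\mathcal T|^2|F'|\le C_{L,\delta}\,|F|/\log Y.$$

By (5.2), the squared norm of $\Phi p_2$ on $\mathbb R\times[0,1]$ obeys a bound of the same form.

If $u\notin U$ and $k\le L$ is odd, then $ku$ is at distance at least $L$ from every point $\pm\gamma X$ with $\gamma\in F$. Treating the terms $k\le L$ and $k>L$ of (5.2) separately, we get

$$\int_{\mathbb R\setminus U}\int_0^1|\Phi p_1|^2\le C|F|\Big(\int_{|u|\ge L}\psi^2+L^{-2}\Big)+o(1).$$

On the other hand $\|p\|_{L^2}^2\ge c|F|$, because all the terms of $\check p$ are nonnegative. Choosing $L$, then $Y$, and then $X$ large enough proves (b). □

**Theorem 5.2.** *For every $0<\delta\le1/8$ there are $\delta$-dense scans of multiplicity $C\delta^{-2}$, one for each even $N$, such that $\kappa(A)/N^{1/2}\to\infty$.*

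**Proof.** Fix $\eta>0$, and take $p$ and $U$ from Lemma 5.1. Divide $[-1/2,1/2]$ into $N$ equal intervals, and let $p_N$ be the step function that agrees with $p$ at their midpoints. Let $\phi_N$ equal $\phi$ on $[-N/2,N/2]$ and zero elsewhere. For even $N$,

$$f_x(y)=\phi_N(y_1)\,p_N(y_2/N)$$

is a pixel image, and $\|x\|^2/N^2\to\|p\|_{L^2}^2$. Put $g=Rf_x$.

Along a line, $\phi_N(y_1)$ has a primitive bounded by $1/|\sin\theta|$, while the other factor has uniformly bounded size and variation. Integration by parts, together with the trivial bound, gives

$$|g(u,v)|\le\frac{C_pN}{1+|u|}\qquad\text{for }|u|\le\pi N/2+1. \tag{5.4}$$

For $|\theta|<\pi/2$ we have

$$g(u,v)=\frac N{\cos\theta}\int p_N(t)\,\phi_N\Big(\frac v{\cos\theta}-Nt\tan\theta\Big)dt.$$

Fix $\Lambda>1$, and let $1/\Lambda\le|u|\le\Lambda$ and $|v|\le N/2-\Lambda$. The argument of $\phi_N$ is then $v-ut+O(1/N)$, and its value differs from $\phi(v-ut)$ only for $t$ in a set of measure $O(1/N)$. Hence

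$$g/N-\Phi p\to0\quad\text{uniformly on this range.} \tag{5.5}$$

Cover the rectangle $|u|\le\pi N/2$, $|v|\le N$ by grid squares, and choose one line in each square as follows.

- In a square over $U$, the function $g$ is continuous. For large $N$ it takes both signs there, by (5.5) and Lemma 5.1(a). Choose a zero of $g$.
- In any other square, choose a point at which $g^2$ does not exceed its average over the square.

The resulting scan is $\delta$-dense and has multiplicity $C\delta^{-2}$. It satisfies

$$\|Ax\|^2\le\delta^{-2}\int_{u\notin U,\ |u|\le\pi N/2+1}\int_{\mathbb R}g^2\,dv\,du.$$

For fixed $u\ne0$, the function $g(u,\cdot)$ vanishes when $|v|>(N+|u|)/2$. Thus (5.4) and (5.5) give $N^{-3}\int g^2dv\to\int_0^1|\Phi p|^2dv$. By (5.4), dominated convergence applies in $u$. Lemma 5.1(b) now shows that

$$\|Ax\|^2\le2\eta\,\delta^{-2}N\|x\|^2$$

for all sufficiently large even $N$.

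Letting $\eta$ tend to zero slowly with $N$, we obtain scans with $\sigma_{\min}=o(N^{1/2})$. Since $\sigma_{\max}\ge cN$ by Lemma 2.1, the theorem follows. □

## 6. Conclusions

A bounded number of rays per pixel, spread densely and evenly enough, gives the planar pixel model full rank and a nearly optimal condition number. This holds whatever the geometry of the scanner. For such scans, CAV improves on Cimmino's method at unit relaxation by a factor of about $N$. Its worst-case rate is also slower than that of randomized ART by a factor of order at least $N^{1-\epsilon}$. Fixed row weights cannot close this second gap, whereas a filter of lower-order cost gives a simultaneous method with a rate independent of $N$.

Three questions remain open. First, we have not computed $\delta_0$, and the theorems should not be read as covering the test cases of [4], in which $m\le2n$. Second, Theorem 5.2 uses irregular scans and gives an unbounded loss, but not a power of $N$. We do not know whether the equiangular parallel scan has $\kappa(A)=O(N^{1/2})$ at fixed oversampling. Third, our argument is planar, and it does not cover the voxel model of cone-beam tomography.
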